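# Sharp Small-Noise Limits of Inertial-Only Control for Planar Tethered Aerial Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a planar aerial robot, tethered by a taut cable or a bar, can be controlled from an accelerometer and a gyroscope alone. Sensor noise, force disturbance and mass drift rate are bounded by a small $\varepsilon$. With known mass and nonzero link force, the best local steady-state error is of order $\varepsilon$. We prove that no controller achieves this order at a nonsingular set point with nonzero thrust if the mass may drift, however slowly, or if the link force is zero. With bounded thrust and torque, the error is at least of order $\varepsilon^{2/3}$ for elevation and link force under bounded thrust acceleration, and $\varepsilon^{3/4}$ for elevation and attitude under bounded thrust rate. The constants are explicit. For initial conditions near the nominal ones, we construct a probing controller that attains these exponents along every reference with bounded derivatives that stays away from the flatness singularities and the actuator limits. At set points it also attains the constants as the initial uncertainty and the mass range shrink, except possibly when the link is both vertical and unloaded.

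## I. Introduction

A tether gives an aerial robot power, communication and a way of exchanging forces with the ground. It also constrains the motion, so that inertial sensors carry information about position. This makes tethered vehicles attractive where satellite positioning and vision are unavailable.

The authors of [2] used inertial sensing to stabilize the elevation of a cable in quasi-static conditions. Controllers that keep the cable taut, or that include its dynamics, are given in [3], [4]. Tognon and Franchi [1] proved that the planar system is flat with respect to elevation and attitude, and with respect to elevation and link force. They closed the loop with an inertial-only observer that is valid during dynamic motion. Their design needs the parameters and a nonzero link force. They found numerically that the mass is the most critical parameter, and left adaptation open. Later work uses the tether for localization, through tension estimates [5] or additional tether sensors [6].

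Motion is a known remedy for a loss of observability. The trade-off between probing and regulation goes back to [7], and time-varying output feedback exploits excitation in [8]. High-frequency injection creates additional measurements in [9], where the effect of noise on the method is also studied. Inertial navigation with one range measurement, of which a taut tether is a kinematic special case, is treated under excitation conditions in [10]. On the negative side, [11] observes that a continuum of indistinguishable equilibria prevents asymptotic stabilization. Quantitative limits are known for linear adaptive problems, such as Gaussian regret bounds [12] and a scalar adversarial minimax value [13].

To our knowledge, no earlier result bounds the accuracy of *all* inertial-only controllers of a tethered robot. We address three objectives.

The first is a lower bound. When the mass may drift or the link force is zero, the error at a set point is at least an explicit constant times a fractional power of the noise level (Theorem 1). For the two dynamic actuation schemes of [1], no adaptive law or observer can make it linear in the noise.

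The second is to attain that power, locally, along time-varying references with drifting mass and arbitrary link force (Theorem 2). The reference need not be exciting.

The third is to show that the constant of the lower bound is locally optimal (Theorem 3).

We borrow signal injection from [9], central set-membership estimation from [14], and an inequality of Kolmogorov [15]. Comparing indistinguishable systems is also a standard method for lower bounds. The new ingredients are the indistinguishable motions of the tethered robot and the estimates that make the two bounds meet.

Sec. II states the problem and Sec. III defines the constants. Sec. IV proves the lower bound, Sec. V constructs the controller, and Sec. VI concludes.

## II. Dynamic Model and Control Problem

We use the model of [1]. A massless link of length $l$ and elevation $\varphi$ is attached to the center of mass of the vehicle. The vehicle has attitude $\theta$, inertia $J$ and mass $1/\mu$, and its inputs are the thrust $f$ and the torque $\tau$. The state is $x=(\varphi,\dot\varphi,\theta,\dot\theta)$. Identify the plane of motion with $\mathbb C$, and put

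$$p=le^{i\varphi},\quad z=\varphi+\theta,\quad T+iS=\mu fe^{iz},\quad r=g\sin\varphi-l\dot\varphi^2 .$$

With a tangential disturbance $w$, the dynamics and the link force are

$$l\ddot\varphi=T-g\cos\varphi+w,\qquad J\ddot\theta=\tau,\qquad f_L=(S-r)/\mu. \tag{1}$$

The accelerometer, up to the orientation of its axes, and the gyroscope read

$$a=e^{i\theta}(\ddot p+ig)+n=e^{iz}\big(r+i(T+w)\big)+n,\qquad \omega=\dot\theta+n_\omega. \tag{2}$$

The parameters $l,J,g$ are known. In fixed units, the perturbations are arbitrary measurable signals with

$$|n|^2+w^2\le\varepsilon^2,\qquad |n_\omega|\le\varepsilon,\qquad |\dot\mu|\le\varepsilon,\qquad \mu(t)\in I. \tag{3}$$

Here $I\subset(0,\infty)$ is a compact interval containing a nominal value $\mu^*$. A known mass corresponds to $I=\{\mu^*\}$.

The three controllers of [1] define the three configurations in Table I. We index them by the relative degree $k$ of the elevation, and write $y=(\varphi,y_2)$ for the output. The actuator limits are

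$$|\tau|\le M_\tau,\qquad |f^{(m)}|\le M_m\quad(0\le m\le k-2). \tag{4}$$

**Table I.** Configurations, and order of the optimal local error at a set point as defined in Sec. III.

| $k$ | Controller in [1] | Output | Input | Known mass and $f_L\ne0$ | Drifting mass or $f_L=0$ |
|---|---|---|---|---|---|
| 2 | $\Gamma^a$ | $\varphi,\theta$ | $f,\tau$ | $\varepsilon$ | $\varepsilon$ |
| 3 | ${\Gamma^a}'$ | $\varphi,\theta$ | $\dot f,\tau$ | $\varepsilon$ | $\varepsilon^{3/4}$ |
| 4 | $\Gamma^b$ | $\varphi,f_L$ | $\ddot f,\tau$ | $\varepsilon$ | $\varepsilon^{2/3}$ |

We call a solution of (1) *ideal* if $w=0$ and $\mu$ is constant. By flatness [1], it is recovered from its output through $\tau=J\ddot\theta$ and

$$\mu f\cos z=l\ddot\varphi+g\cos\varphi\quad(k=2,3),\qquad \mu fe^{iz}=l\ddot\varphi+g\cos\varphi+i(\mu f_L+r)\quad(k=4). \tag{5}$$

The singularities are $\cos z=0$ and $f=0$, respectively. For $k=4$ we invert (5) with $f>0$ and $z$ continuous.

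A reference $y^d$ is *regular* if it is smooth and bounded with all its derivatives, and if its ideal solution stays away from the singularity and strictly inside (4), uniformly in $t\ge0$ and $\mu\in I$. Let $x^d$ be its state for $\mu=\mu^*$. We allow all initial conditions with

$$|x(0)-x^d(0)|+|\mu(0)-\mu^*|\le\rho .$$

A *controller* is any deterministic causal map from $(a,\omega)$ to $(f,\tau)$. It may depend on $\varepsilon$ and on all the problem data. We require only that closed-loop solutions exist on $[0,\infty)$ for all allowed initial conditions and perturbations, and that they satisfy (4). We call these solutions *runs*.

**Problem.** Given a regular reference and a weight $\nu>0$, determine for small $\varepsilon$

$$E(\varepsilon)=\inf_{\text{controllers}}\ \sup_{\text{runs}}\ \limsup_{t\to\infty}\ \max\{|\varphi-\varphi^d|,\ \nu|y_2-y_2^d|\}.$$

The $\limsup$ is the *ultimate error* of the run. Throughout,

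$$\gamma=\frac{k}{2k-2}.$$

## III. Set Points and Kolmogorov's Inequality

### A. Indistinguishable Equilibria

A *set point* is a constant regular reference with nonzero nominal thrust. Stars denote its equilibrium values for $\mu=\mu^*$, so that $T^*=g\cos\varphi^*$ and $S^*=\mu^*f_L^*+g\sin\varphi^*$. Define

$$(v_1,v_2)=(\cos\varphi^*,\ \mu^*f_L^*/g).$$

This vector vanishes only if the link is vertical and unloaded. In that case we set $(v_1,v_2)=(1,0)$ instead. In all cases

$$v_2T^*-v_1(S^*-g\sin\varphi^*)=0. \tag{6}$$

Thus moving $(\varphi,\log\mu)$ along $(v_1,v_2)$, with thrust and attitude fixed, preserves the equilibrium to first order. At rest the sensors do not detect this displacement.

For $k=3$ put

$$c=\tan z^*,\qquad \beta=0,\qquad N=\frac{\mu^*M_1|\cos z^*|}{l}.$$

For $k=4$, reading a division by zero as $+\infty$, put

$$c=0,\qquad \beta=f_L^*\sin\varphi^*,\qquad N=\frac{\mu^*}{l}\min\Big\{\frac{M_2}{|\cos z^*|},\ \frac{|f^*|M_\tau}{J|\sin z^*|}\Big\}.$$

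By (1), $\beta$ is the derivative of $y_2$ along the above displacement. We shall see that $N$ is the available size of $\varphi^{(k)}$. Finally, let

$$\lambda=\tfrac12(v_2-cv_1),\qquad \Lambda=(v_1^2+2\lambda^2)^{1/2}.$$

### B. Largest Acceleration for a Given Excursion

Kolmogorov's inequality [15] states that, for $F\in W^{k,\infty}(\mathbb R)$ and $0<m<k$,

$$\|F^{(m)}\|_\infty\le K_{k,m}\|F\|_\infty^{1-m/k}\|F^{(k)}\|_\infty^{m/k}, \tag{7}$$

with $K_{2,1}=\sqrt2$, $K_{3,2}=3^{1/3}$ and $K_{4,2}=(6/5)^{1/2}$. By taking limits of translates, it also holds on a half-line with each norm replaced by $[F]=\operatorname{ess\,limsup}_{t\to\infty}|F(t)|$.

An excursion $\delta$ with $k$th derivative at most $N$ therefore allows at most the acceleration

$$A_3(\delta)=(3N^2\delta)^{1/3},\qquad A_4(\delta)=(6N\delta/5)^{1/2}.$$

### C. The Accuracy Constants

Let $\sigma(d)=1/(\Lambda lA_k(d))$, with $\sigma(0)=\infty$, and define

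$$C_k=\min_{d>0}\ \max\{d+|v_1|\sigma(d),\ \nu|\beta|\sigma(d)\}. \tag{8}$$

Here $d$ represents the probing excursion and $\sigma(d)$ the displacement that it fails to reveal.

For $k=3$ we have $v_1\neq0$, because $f^*\cos z^*\ne0$, and the minimum occurs where $|v_1|\sigma(d)=3d$. For $k=4$ it occurs where $d=(q-|v_1|)\sigma(d)$, with $q=\max\{\frac32|v_1|,\nu|\beta|\}>|v_1|$. Hence

$$C_3=\frac{4}{3\sqrt N}\Big(\frac{|v_1|}{\Lambda l}\Big)^{3/4},\qquad C_4=q\Big(\frac{5}{6(q-|v_1|)\Lambda^2l^2N}\Big)^{1/3}.$$

Both constants are positive.

## IV. Lower Bound on the Tracking Error

**Theorem 1.** *Let $k\in\{3,4\}$ and let the reference be a set point. Assume that $\mu^*$ is interior to $I$, or that $f_L^*=0$. Then, for every $\rho\ge0$,*

$$\liminf_{\varepsilon\to0}\ \varepsilon^{-\gamma}E(\varepsilon)\ge C_k .$$

We first show that an accurate controller can produce only small accelerations. We then hide a displacement that such accelerations cannot reveal. In this section $h=\varepsilon^{1/(2k-2)}$, so that $\varepsilon^\gamma=h^k$.

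### A. Acceleration Available to an Accurate Controller

**Lemma 1.** *Fix $K>0$. Consider an ideal solution with $\mu=\mu^*$ that satisfies (4) and has ultimate error at most $Kh^k$. Put $\psi=\varphi-\varphi^*$ and $\delta=[\psi]$. For all sufficiently large $t$,*

$$|\ddot\psi|\le A_k(\delta)+o(h^{k-2}),\qquad \dot\psi=O(h^{k-1}), \tag{9}$$

$$T-T^*=l\ddot\psi+O(h^k),\qquad S-S^*=cl\ddot\psi+O(h^k). \tag{10}$$

*The error terms are uniform over such solutions as $h\to0$.*

*Proof.* The thrust limit bounds $\ddot\psi$, so (7) gives $\dot\psi=O(h^{k/2})$. The first relation in (10) follows from (1). The second follows from $S=T\tan z$ for $k=3$, and from $S=\mu^*f_L+r$ for $k=4$. It remains to bound $\ddot\psi$, since the bound on $\dot\psi$ in (9) then follows from (7).

*Case $k=3$.* The torque limit and (7) give $\dot\theta=O(h^{3/2})$. Since

$$l\psi^{(3)}=\mu^*\dot f\cos z-S\dot z+g\dot\psi\sin\varphi,$$

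we have $[\psi^{(3)}]\le N+o(1)$. Now apply (7).

*Case $k=4$.* We first show that $T$ is close to $T^*$. By (10),

$$T^2=(\mu^*f)^2-(S^*)^2+O(h^4).$$

The thrust is bounded and Lipschitz, so $T^2$ oscillates by $O(h)$ on intervals of length $h$. As $T$ is continuous, it oscillates by $O(\sqrt h)$ there. The mean of $T-T^*$ on such an interval is $O(h)$, by (10) and $\dot\psi=O(h^2)$. Hence $T=T^*+o(1)$.

It follows that $fe^{iz}=f^*e^{iz^*}+o(1)$. By continuity there is a fixed integer $m$ with $z=z^*+m\pi+o(1)$ and $f=(-1)^mf^*+o(1)$. Since $\ddot f$ and $\ddot\theta$ are bounded, (7) gives $\dot f,\dot\theta=o(1)$.

Define

$$F_1=\operatorname{sign}(T^*)\sqrt{(\mu^*f)^2-(S^*)^2}\quad\text{if }\cos z^*\ne0,\qquad F_2=S^*\cot(\varphi^*+\theta)\quad\text{if }\sin z^*\ne0.$$

Each equals $T+O(h^4)$. Differentiating twice gives

$$[\ddot F_1]\le\frac{\mu^*M_2}{|\cos z^*|}+o(1),\qquad [\ddot F_2]\le\frac{\mu^*|f^*|M_\tau}{J|\sin z^*|}+o(1).$$

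Choosing the smaller bound, we obtain $\ddot\psi=F+O(h^4)$ for a function $F$ with $[\ddot F]\le N+o(1)$.

Let $\bar\psi$ be the convolution of $\psi$ with a fixed smooth, even, compactly supported probability density, rescaled to width $h^{3/2}$. Then

$$[\bar\psi]\le\delta,\qquad [\bar\psi^{(4)}]\le N+o(1)+O(h^4/h^3),\qquad \ddot{\bar\psi}-\ddot\psi=O(h^3).$$

Applying (7) to $\bar\psi$ proves (9). ∎

### B. Motions with Identical Measurements

*Proof of Theorem 1.* Suppose that, along a sequence $\varepsilon\to0$, there are controllers whose runs all have ultimate error at most $Kh^k$, where $0<K<C_k$. For each, take an unperturbed run that starts at the equilibrium. Lemma 1 applies to it. Along a subsequence, $\delta/h^k\to d\in[0,K]$. By (8) we can fix $0<\sigma_0<\sigma(d)$ such that

$$\max\{d+|v_1|\sigma_0,\ \nu|\beta|\sigma_0\}>K. \tag{11}$$

Let $s(t)$ be smooth and equal to zero up to a time after which (9) and (10) hold. Let it then move monotonically to a final value $\pm\sigma_0h^k$, with $|\dot s|,|\ddot s|\le h^{2k}$. For each sign define

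$$\tilde\varphi=\varphi+s(v_1+\lambda\psi),\qquad \tilde\theta=\theta,\qquad \tilde\mu=\mu^*(1+v_2s).$$

For small $\varepsilon$ this mass satisfies (3), because either $\mu^*$ is interior to $I$ or $v_2=0$.

Keep the inputs of the original run. Define $\tilde w$ so that (1) holds, and $\tilde n$ so that the accelerometer signal is unchanged. The gyroscope signal is unchanged without any noise.

By Taylor expansion, (6) and (10),

$$\begin{aligned}\tilde T-g\cos\tilde\varphi&=l\ddot\psi+s\big(v_2T-v_1(S-g\sin\varphi)\big)+O(h^{2k})\\&=(1+2\lambda s)\,l\ddot\psi+O(h^{2k}).\end{aligned}$$

Also $\ddot{\tilde\varphi}=(1+\lambda s)\ddot\psi+O(h^{2k})$. Using $\ddot p=le^{i\varphi}(i\ddot\varphi-\dot\varphi^2)$ and (9), we obtain

$$\tilde w=-\lambda sl\ddot\psi+O(h^{2k}),\qquad \tilde n=e^{i\theta}(\ddot p-\ddot{\tilde p})=e^{iz}(v_1-i\lambda)\,sl\ddot\psi+O(h^{2k}).$$

Since $h^{2k}=o(\varepsilon)$, (9) yields

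$$(|\tilde n|^2+\tilde w^2)^{1/2}\le\big(\Lambda l\sigma_0A_k(d)+o(1)\big)\varepsilon<\varepsilon .$$

Both new motions are therefore runs of the same controller.

For one of the two signs, the ultimate elevation error is at least $(d+|v_1|\sigma_0-o(1))h^k$. Moreover, the second outputs of the two runs eventually differ by $2\beta\sigma_0h^k+o(h^k)$. One of the runs thus has ultimate error at least $(\nu|\beta|\sigma_0-o(1))h^k$. By (11), some run has ultimate error larger than $Kh^k$, a contradiction. ∎

### C. Discussion on the Lower Bound

*1) Size of the uncertainty.* The proof gives the controller the exact initial state, the exact initial mass and a perfect gyroscope. The mass changes at most once, by $O(\varepsilon^\gamma)$, and as slowly as desired.

*2) Fast thrust does not improve the exponent.* For $k=4$ and $\sin z^*\neq0$, Theorem 1 remains true with $M_1=M_2=\infty$. Indeed, bounded thrust and $S=S^*+O(h^4)$ keep $|\sin z|$ away from zero. Then $\theta$ stays in an interval of bounded length, $\dot\theta$ is bounded by (7), and $F_2$ is Lipschitz. The averaging argument, applied to $T=F_2+O(h^4)$, again gives $T=T^*+o(1)$. The rest of the proof needs only $F_2$.

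*3) A numerical value.* Take the vehicle and the final set point simulated in [1]: mass 1 kg, $l=2$ m, $J=0.25$ kg m², $\varphi^*=135^\circ$ and $f_L^*=5$ N. Choose $M_\tau=0.5$ N m, $M_2=20$ N/s² and $\nu=\mu^*/g$. Then $C_4\approx0.41$. At $\varepsilon=10^{-3}$ m/s², the leading term $C_4\varepsilon^{2/3}$ is about 4 mrad.

## V. Probing Controller and Set-Membership Observer

We now show that the lower bound is attained, first in order and then with its constant.

**Theorem 2.** *Let $k\in\{2,3,4\}$ and let the reference be regular. There are $\rho_0,\varepsilon_0,C>0$ such that $E(\varepsilon)\le C\varepsilon^\gamma$ whenever $\rho\le\rho_0$ and $0<\varepsilon\le\varepsilon_0$.*

**Theorem 3.** *Let $k\in\{3,4\}$ and let the reference be a set point with $(\cos\varphi^*,f_L^*)\ne(0,0)$. For every $\eta>0$ there is $\rho_0>0$ such that, if $\rho\le\rho_0$ and $I\subset[\mu^*-\rho_0,\mu^*+\rho_0]$, then*

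$$\limsup_{\varepsilon\to0}\ \varepsilon^{-\gamma}E(\varepsilon)\le C_k+\eta .$$

### A. Design

The design parameters are $B,h_0>0$ and an integer $L\ge1$. From now on $h=h_0\varepsilon^{1/(2k-2)}$. Constants in $O(\cdot)$ may depend on these parameters and on the problem data, but not on $\varepsilon$, the time or the run.

*Probe.* Let $\chi$ be the Euler spline defined by

$$\chi^{(k)}(t)=B\operatorname{sign}\sin(\pi t/h),\qquad \chi(t+h)=-\chi(t).$$

For $k=2,3,4$, respectively, integration gives

$$A:=\|\ddot\chi\|_\infty=B,\ \frac{Bh}2,\ \frac{Bh^2}8,\qquad \|\chi\|_\infty=\frac{Bh^2}8,\ \frac{Bh^3}{24},\ \frac{5Bh^4}{384}.$$

For $k=3,4$ this is the case of equality in (7). The derivatives of $\chi$ of order below $k$ are $O(h)$.

We require $B$ to be such that the ideal solution of $y^d+(\chi,0)$ stays uniformly strictly inside (4), for all small $h$ and all $\mu\in I$. By regularity, every sufficiently small $B$ has this property.

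*Flat coordinates.* Let $X=(x,f,\dots,f^{(k-3)})$, with $X=x$ if $k=2$. Along ideal solutions, the output jet $(\varphi,\dots,\varphi^{(k-1)},y_2,\dot y_2)$ is a smooth function $\Phi(X,\mu)$. Near the reference, (5) inverts $\Phi(\cdot,\mu)$ smoothly, with uniform bounds.

*Planning.* At each integer time $j$ the controller has an estimate $(\hat x_j,\hat\mu_j)$. Together with the known thrust variables it gives $\hat X_j$. At $j=0$ all these quantities take their nominal values. Let $\xi_j$ be $\Phi(\hat X_j,\hat\mu_j)$ minus the jet of $y^d+(\chi,0)$ at time $j$. On $[j,j+1]$, plan the output

$$y^P=y^d+(\chi,0)+\pi_j .$$

Here $\pi_j$ is the pair of Hermite polynomials, of degrees at most $2k-1$ and $3$, with jet $\xi_j$ at $j$ and jet zero at $j+1$. Apply the inputs given by (5) for $y^P$ and $\hat\mu_j$. The corresponding ideal state $x^P$ starts at $\hat x_j$. The thrust variables in $X$ are continuous at integer times.

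*Observation.* At time $j\ge1$, consider the window $[\max(0,j-L),j]$. A *candidate* is a solution of (1)–(3) on this window that has the applied inputs, reproduces the measurements, and has every state coordinate within $1/4$ of $x^P$. The estimate is the center of the smallest coordinate box containing the endpoints $(x(j),\mu(j))$ of all candidates.

We shall verify that these operations are well defined along every run.

### B. Observation Error

**Lemma 2.** *There is $\rho_1>0$ such that the following holds for small $h$. Suppose that every plan in the window has $|\xi|\le\rho_1$, and that a candidate $(x,\mu)$ stays within $\rho_1$ of the planned state and inverse mass. Then every other candidate $(\tilde x,\tilde\mu)$ satisfies*

$$Z:=\sup_{\text{window}}\big(|\tilde x-x|+|\tilde\mu-\mu|\big)=O(h^k).$$

*Proof.* Take $\rho_1$ small enough that the plans are nonsingular and satisfy (4). Write $\Delta$ for the second candidate minus the first, and put $b=\tilde\mu/\mu-1$. Note that $Z$ is bounded, $|\Delta z|\le1$ and $\varepsilon=O(h^k)$.

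*Step 1: comparison of the accelerometer signals.* Define

$$D=\tilde r+i\tilde T-e^{-i\Delta z}(r+iT),\qquad \|u\|_e^2=(\operatorname{Re}u)^2+\tfrac12(\operatorname{Im}u)^2 .$$

Equality of the signals (2) gives

$$D=(e^{-i\tilde z}n+iw)-(e^{-i\tilde z}\tilde n+i\tilde w)+i(e^{-i\Delta z}-1)w .$$

By (3), each of the first two brackets has $\|\cdot\|_e\le\varepsilon$. Thus $\|D\|_e\le2\varepsilon+O(\varepsilon Z)$. Substituting $\tilde T=(1+b)(T\cos\Delta z-S\sin\Delta z)$ gives

$$D=TV-i(1+b)S\sin\Delta z+(\tilde r-e^{-i\Delta z}r),\qquad V=-\sin\Delta z+ib\cos\Delta z. \tag{12}$$

*Step 2: demodulation.* Consider the finite difference

$$\nabla F(t)=2^{1-k}\sum_{m=0}^{k-1}(-1)^m\binom{k-1}{m}F(t+mh).$$

It does not increase supremum norms, and $\nabla\ddot\chi=\ddot\chi$. Call $t$ a *peak time* if $|\ddot\chi(t)|=A$ and $[t,t+(k-1)h]$ lies inside one planning interval of the window. For $k=2$, discard the null set of times at which the relations used below fail. Every time in the window is within $O(h)$ of a peak time.

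Fix a peak time $t$. On $[t,t+(k-1)h]$, replace each candidate by the ideal solution with the same inputs and the same state and mass at $t$. This changes $D$ by $O(h\varepsilon)$.

For these ideal solutions, $b$ is constant and $\Delta\theta$ is affine. The derivatives of $\varphi$ up to order $k$ are smooth functions of $(x,\mu)$ and of the common bounded signals in (4). Consequently $V$, $(1+b)\sin\Delta z$ and $\tilde r-e^{-i\Delta z}r$ are $O(Z)$ together with their first $k-1$ derivatives. The functions $T$ and $S$ have $k-2$ bounded derivatives. The discrete Leibniz rule applied to (12) yields, at $t$,

$$\big\|V\,\nabla T-i(1+b)\sin\Delta z\,\nabla S\big\|_e\le2\varepsilon+O(\varepsilon Z+h\varepsilon+h^{k-1}Z). \tag{13}$$

The derivatives of order $k-2$ of $T$ and $S$ differ from their planned values by $O(\rho_1)$. Since $T^P=l\ddot\varphi^P+g\cos\varphi^P$, we get

$$\nabla T=l\ddot\chi+O(\rho_1h^{k-2}+h^{k-1}),\qquad \nabla S=\nabla S^P+O(\rho_1h^{k-2})=O(h^{k-2}). \tag{14}$$

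For small $\rho_1$ and $h$, it follows that $|\nabla T|\ge lA/2$. The real part in (13) now bounds $\Delta z$, and the imaginary part then bounds $b$:

$$|\Delta z|+|b|=O(h^k+hZ). \tag{15}$$

For the original candidates, $\Delta\dot z=O(Z)$ and $\dot b=O(\varepsilon)$. Hence (15) holds throughout the window.

*Step 3: the remaining coordinates.* The gyroscope gives $\Delta\dot\theta=O(\varepsilon)$. Thus $\Delta\theta=\alpha+O(\varepsilon)$ for a constant $\alpha$ with $|\alpha|\le1/2$. By (2), the function $Q=e^{i\alpha}\tilde p-p$ satisfies

$$Q=(e^{i\Delta z}-1)p+O(\varepsilon),\quad \dot Q=ie^{i\alpha}\tilde p\,\Delta\dot\varphi+i\dot\varphi Q,\quad \ddot Q=ig(1-e^{i\alpha})+O(\varepsilon).$$

Let $\ell\in[1,L]$ be the length of the window. A second difference with step $\ell/2$, followed by comparison of $\dot Q$ with its mean, gives

$$g|1-e^{i\alpha}|\le\frac{16\|Q\|_\infty}{\ell^2}+O(\varepsilon),\qquad \|\dot Q\|_\infty\le\frac{18\|Q\|_\infty}{\ell}+O(\varepsilon). \tag{16}$$

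These inequalities bound $\Delta\theta$, $\Delta\varphi=\Delta z-\Delta\theta$ and $\Delta\dot\varphi$. Therefore

$$Z=O(\|\Delta z\|_\infty+\|b\|_\infty+\varepsilon). \tag{17}$$

Together with (15), this gives $Z=O(h^k+hZ)$. For small $h$ the last term is absorbed. ∎

### C. Closed-Loop Tracking

*Proof of Theorem 2.* Let $\zeta_j=|\hat x_j-x(j)|+|\hat\mu_j-\mu(j)|$. The true and planned motions have the same inputs. If $|\xi_j|\le\rho_1$, Gronwall's inequality therefore gives

$$|x-x^P|+|\mu-\hat\mu_j|=O(\zeta_j+\varepsilon)\quad\text{on }[j,j+1].$$

The correction $\pi_j$ has zero jet at $j+1$. Writing $X^P_{\rm end}$ for the final value of this plan, we have

$$\xi_{j+1}=\Phi(\hat X_{j+1},\hat\mu_{j+1})-\Phi(X^P_{\rm end},\hat\mu_j)=O(\zeta_j+\zeta_{j+1}+\varepsilon). \tag{18}$$

Initially $\zeta_0\le\rho$ and $\xi_0=O(h)$. We argue by induction, for small $\rho$ and $h$. The bounds up to time $j$ show that the true motion is a candidate at time $j+1$ and satisfies the hypothesis of Lemma 2. The lemma gives $\zeta_{j+1}=O(h^k)$, with a constant that does not depend on the previous errors. Then (18) gives $|\xi_{j+1}|\le\rho_1$, which closes the induction.

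The controller is thus well defined and respects (4). For $j\ge2$, the quantities $\zeta_j$, $\xi_j$ and $\chi$ are all $O(h^k)$. The output is a smooth function of $(x,\mu,f)$, so $y-y^d=O(h^k)=O(\varepsilon^\gamma)$ for all $t\ge2$. ∎

### D. Attainment of the Constant

*Proof of Theorem 3.* Fix $B\in(0,N)$. Let $C_k(B)$ and $\sigma_B$ be the quantities of Sec. III-C with $B$ in place of $N$, and let $d$ be the minimizer in (8). Choose $h_0$ so that $\|\chi\|_\infty=d\varepsilon^\gamma$. Since $\chi$ is extremal in (7),

$$\bar\sigma:=\frac{\varepsilon}{\Lambda lA}=\sigma_B(d)\,\varepsilon^\gamma .$$

In this proof, $o(\cdot)$ refers to $\rho_0+\varepsilon\to0$ with $B$ and $L$ fixed. We write $\approx$ for equality up to $Kh^k/L+o(h^k)$, where $K$ is independent of $L$.

*Step 1: the probe is feasible.* Differentiate (5) along $y^d+(\chi,0)$. For $k=3$ this gives $\tau=0$ and $\mu^*\dot f\cos z^*=l\chi^{(3)}+o(1)$. For $k=4$ it gives

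$$\mu^*(\ddot f+if^*\ddot\theta)e^{iz^*}=l\chi^{(4)}+o(1),\qquad \dot f=o(1).$$

In both cases $f=f^*+o(1)$. As $B<N$, the limits (4) hold strictly, and the proof of Theorem 2 applies. In particular, for $j\ge L+2$ all candidates lie within $O(h^k)$ of the plan, and within $o(1)$ of the equilibrium.

*Step 2: the candidates lie near a segment.* Take any two such candidates. In (14) we may now replace $\rho_1$ by $O(h^k)$. For $k=3$ we have $S^P=cT^P+O(h^3)$. For $k=4$, the function $S^P=\hat\mu f_L^P+r^P$ has three bounded derivatives. In both cases

$$\nabla T=l\ddot\chi+O(h^{k-1}),\qquad \nabla S=cl\ddot\chi+O(h^{k-1}).$$

Hence (13) gives, at peak times and then throughout the window,

$$\big((\Delta z)^2+\tfrac12(b-c\Delta z)^2\big)^{1/2}\le2\Lambda\bar\sigma+o(h^k). \tag{19}$$

Since $k\ge3$, we also have $D=O(\varepsilon)=o(h^k)$. By (12),

$$\operatorname{Im}D=g(v_1b-v_2\Delta z)+o(h^k).$$

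Here we use the assumption on the set point, under which $(v_1,v_2)=(\cos\varphi^*,\mu^*f_L^*/g)\neq0$. With (19), this shows that at each time

$$(\Delta z,b)=s(v_1,v_2)+o(h^k)\quad\text{for some }|s|\le2\bar\sigma .$$

The leading term in (19) does not depend on $L$. Thus (16), with $\ell=L$, gives $\Delta\theta\approx0$ and $\Delta\dot\varphi\approx0$. Also $\Delta\dot\theta=O(\varepsilon)$.

Put $v=(v_1,0,0,0,\mu^*v_2)$. We have shown that any two endpoints differ by $\approx sv$ with $|s|\le2\bar\sigma$. Project the endpoints orthogonally on the line through the true endpoint with direction $v$. Up to $\approx$, the projections span a segment of length at most $2\bar\sigma|v|$, whose midpoint is the center of the coordinate box. Therefore

$$(x(j),\mu(j))-(\hat x_j,\hat\mu_j)\approx s_jv,\qquad |s_j|\le\bar\sigma. \tag{20}$$

*Step 3: replanning does not amplify the error.* Now let $\Delta$ denote the true motion minus the plan on $[j,j+1]$, and let $b=\mu/\hat\mu_j-1$. Then $\Delta\ddot\theta=0$, $\dot b=O(\varepsilon)$ and

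$$l\Delta\ddot\varphi=g(v_1b-v_2\Delta\varphi)-S^*\Delta\theta+o(h^k).$$

The displacement $v$ is a constant solution of the linear part. By Gronwall's inequality, the difference $\approx s_jv$ in (20) persists on the whole interval.

At the equilibrium, the derivative of $\Phi$ along $v$, with the thrust variables fixed, is the jet of the constant output $(v_1,\beta)$. Indeed, the variation of $\ddot\varphi$ vanishes by (6). The other derivative entries vanish identically when the velocities, including $\dot f$, are zero.

By (18), $\xi_{j+1}$ is thus $\approx(s_j-s_{j+1})$ times this jet. Consequently

$$\pi_{j+1}\approx(s_j-s_{j+1})\,(v_1H_k,\ \beta H_2).$$

Here $H_m$ is the Hermite polynomial that passes from $1$ to $0$ with $m-1$ vanishing derivatives at both ends. In local time its derivative is a multiple of $t^{m-1}(1-t)^{m-1}$, so $0\le H_m\le1$.

On $[j+1,j+2]$ we also have $y-y^P\approx s_{j+1}(v_1,\beta)$. Adding the two contributions,

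$$\varphi-\varphi^*\approx\chi+v_1\big(H_ks_j+(1-H_k)s_{j+1}\big),\qquad y_2-y_2^*\approx\beta\big(H_2s_j+(1-H_2)s_{j+1}\big).$$

Both brackets are convex combinations of numbers in $[-\bar\sigma,\bar\sigma]$. The ultimate error is therefore at most

$$C_k(B)\,\varepsilon^\gamma+Kh^k/L+o(h^k).$$

Choose $B$ close to $N$, then $L$ large, and finally $\rho_0$ small. ∎

### E. Discussion on the Controller

*1) The linear regime.* The following result completes Table I.

**Proposition 1.** *Let $k\in\{2,3,4\}$. At every set point, $\liminf_{\varepsilon\to0}E(\varepsilon)/\varepsilon>0$. If $I=\{\mu^*\}$ and the nominal link force of a regular reference stays away from zero, then $E(\varepsilon)=O(\varepsilon)$ for small $\rho$.*

*Proof.* For the first claim, take an unperturbed run with ultimate error at most $1$. By (4) and (7), $\ddot\varphi$ and $\dot\varphi$ are eventually bounded by fixed constants. Replace $\varphi$ by $\varphi+s(t)$, where $s$ is a late, slow ramp to $\pm c_0\varepsilon$, and keep the attitude, mass and inputs. The disturbance and noise needed to preserve the measurements are $O(c_0\varepsilon)$. They satisfy (3) for a small fixed $c_0$. One of the two signs gives ultimate error at least $c_0\varepsilon$.

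For the second claim, use the controller with $\chi=0$. Now $b=0$, and (12) gives $\operatorname{Im}D=-\mu^*f_L\sin\Delta z$. Hence $\Delta z=O(\varepsilon)$, and (17) gives $Z=O(\varepsilon)$. The proof of Theorem 2 then applies with $\varepsilon$ in place of $h^k$. ∎

*2) Cables and bars.* In [1], a nonzero link force is regarded as structurally necessary for observability. At rest this is so. For a bar, however, Theorem 2 covers the reference $f_L^d\equiv0$, because the direction of the probing acceleration reveals the direction of the link. For a cable, the nominal link force must stay above a positive constant. The controller then keeps the cable taut for small $\rho$ and $\varepsilon$, with $B$ also small if $k=2$.

*3) Applicability.* Theorem 2 is local in the initial state and mass, although the mass may afterwards drift through all of $I$. Theorem 3 also needs a short interval $I$. The observer is defined by a feasibility problem over trajectories, and we make no claim about its computational cost.

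## VI. Conclusions

We determined the optimal local small-noise accuracy of inertial-only set-point control for the planar tethered robot of [1]. A drifting mass or a zero link force changes its order from $\varepsilon$ to $\varepsilon^{3/4}$ or $\varepsilon^{2/3}$ in the two dynamic configurations. The same orders are achievable along all regular references. The constants come from Kolmogorov's inequality, and probing with its extremal spline attains them in the limit of small initial uncertainty and mass range.

For a link that is both vertical and unloaded we obtained the exponent but not the optimal constant. Stochastic noise, drifting link length, three-dimensional motion and a recursive implementation of the observer remain open.
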